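\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}_2}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{A Short Proof of the Finite Time Bias and MSE Bounds\\ for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Stochastic gradient Langevin dynamics (SGLD) samples approximately from a posterior while reading only part of the data at each step. Vollmer, Zygalakis and Teh showed that an average over $K$ steps of fixed size $h$ has bias $O(h+1/(Kh))$ and mean squared error (MSE) $O(h^2+1/(Kh))$. They expand the solution $\psi$ of a Poisson equation jointly in the drift and the noise, and estimate ten resulting sums. We give a proof of about one page, based on telescoping $\psi-\frac h2\Delta\psi$ in place of $\psi$. This correction undoes the injected noise, so the drift and the noise can be treated separately and no mixed terms arise. The hypothesis on the third derivative of $\psi$ is no longer needed. We also show that a moment condition, which the original proof uses but the original statement omits, cannot be dropped.

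\section{Introduction}

Let $\pi$ be a probability density on $\R^d$ and suppose that we want to compute $\bar\phi=\int\phi\,d\pi$. With $f=\frac12\nabla\log\pi$, the Langevin diffusion and its generator are
\[
d\theta(t)=f(\theta(t))\,dt+dW_t,\qquad \LL=f\cdot\nabla+\tfrac12\Delta .
\]
The SGLD of Welling and Teh \cite{WT} discretises this diffusion and replaces $f$ by an unbiased estimate,
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k+h\hat f_k+\sqrt h\,\xi_k,\qquad
\hat f_k=\hat f(\theta_k,\tau_k),\qquad \E_\tau\hat f(\theta,\tau)=f(\theta).
\end{equation}
Here $\xi_k$ is standard Gaussian and $\tau_k$ is typically a random subset of the data. The main theorem of Vollmer, Zygalakis and Teh \cite[Theorem 5.2]{VZT}\footnote{Numbering and comments refer to the arXiv version of \cite{VZT}.} states that $\hat\phi_K=\frac1K\sum_{k=0}^{K-1}\phi(\theta_k)$ satisfies
\[
|\E\hat\phi_K-\bar\phi|\le C\Big(h+\frac1{Kh}\Big),\qquad
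\E(\hat\phi_K-\bar\phi)^2\le C\Big(h^2+\frac1{Kh}\Big).
\]
Its hypotheses are moment bounds for the chain and growth bounds for a solution of the Poisson equation
\begin{equation}\label{eq:poisson}
\LL\psi=\phi-\bar\phi .
\end{equation}

The proof in \cite{VZT} extends that of Mattingly, Stuart and Tretyakov \cite{MST} on the torus; see \cite{LP,TTV} for decreasing step sizes. It expands $\psi(\theta_{k+1})$ around $\theta_k$ and multiplies out the powers of $h\hat f_k+\sqrt h\,\xi_k$. This produces six martingales and four remainder sums, each with its own estimate. Chen, Ding and Carin \cite{CDC} treat general integrators, starting from a local error estimate that is built into their definition of order. The most compact direct derivation of this local estimate that we know is \cite[Equation (28)]{BDMMR}, for exact gradients. It uses the same joint expansion and leaves four terms, two of which contain the third derivative. The recent papers \cite{LYZ,YWLK} obtain MSE bounds from a discrete Poisson equation. They assume convexity, at least outside a ball, and need derivative estimates for the solution of that equation as well as a local error analysis.

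We avoid the joint expansion. A step of \eqref{eq:sgld} first moves from $\theta_k$ to $y=\theta_k+h\hat f_k$ and then adds noise. On average the noise adds $\frac h2\Delta\psi$ to $\psi$, so we subtract this amount in advance and set
\begin{equation}\label{eq:corrector}
\psi_h=\psi-\tfrac h2\Delta\psi .
\end{equation}
Writing $\E_k$ for the expectation given the past, we shall find that, up to errors of order $h^2$,
\begin{equation}\label{eq:idea}
\E_k\psi_h(\theta_{k+1})\approx\E_k\psi(y)\approx(\psi+hf\cdot\nabla\psi)(\theta_k)=(\psi_h+h\LL\psi)(\theta_k).
\end{equation}
The first relation concerns only the noise and the second only the drift. To justify them we reflect $\theta_{k+1}$ through $y$. The reflection cancels the odd terms in the noise, and it places $y$ between two points at which moment bounds are available. A single inequality then controls every Taylor remainder.

The ingredients have precedents. The reading of the Euler step as a gradient step followed by heat flow is emphasised by Wibisono \cite{Wib}. The closest idea we know is in Xin and Zhang \cite{XZ}. For exact gradients and strongly convex potentials, they derive separate drift and heat identities for the stationary density and use them to bound the Wasserstein bias without third derivatives of the potential. Equation \eqref{eq:idea} can be viewed as a counterpart of those identities for test functions and finite times. The function $\psi_h$ is a perturbed test function in the sense of \cite{Kus}, related to postprocessing \cite{Vil}, and the reflection is the antithetic pairing of \cite{HM}. The final summation with one martingale is standard; see for instance \cite{LYZ}. Our contribution is the short route to the one-step estimate under the hypotheses of \cite{VZT}. The proofs use no result from the works cited.

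Section \ref{sec:toy} checks \eqref{eq:idea} by hand for a Gaussian target. Section \ref{sec:main} contains the assumptions, the theorem and its complete proof, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:app}, which the proof does not use, deals with the moment condition missing from the statement in \cite{VZT}.

\section{A Gaussian Toy Calculation}\label{sec:toy}

Let $\pi=\mathcal N(0,1)$, so that $f(\theta)=-\theta/2$, and let $\phi(\theta)=3\theta-\frac32\theta^3$. Then $\bar\phi=0$, the function $\psi(\theta)=\theta^3$ solves \eqref{eq:poisson}, and $\psi_h(\theta)=\theta^3-3h\theta$. For fixed $y$ we have $\E(y+\sqrt h\,\xi)^3=y^3+3hy$. The correction therefore removes the noise exactly,
\[
\E\,\psi_h(y+\sqrt h\,\xi)=y^3=\psi(y).
\]
Only the drift is left to expand:
\[
\E_k\psi_h(\theta_{k+1})=\E_k(\theta_k+h\hat f_k)^3
=\psi_h(\theta_k)+h\phi(\theta_k)+h^2\,\E_k\big(3\theta_k\hat f_k^2+h\hat f_k^3\big).
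\]
For general $\psi$ the noise is removed up to an error of order $h^2$, which is all that we need.

\section{Finite Time Bounds for the Sample Average}\label{sec:main}

\subsection{Preliminaries and Assumptions}

The sequences $(\tau_k)$ and $(\xi_k)$ are i.i.d., and they are independent of each other and of $\theta_0$. Let $\FF_k=\sigma(\theta_0,\tau_i,\xi_i:i<k)$ and $\E_k=\E[\,\cdot\mid\FF_k]$. We write $\|\psi^{(j)}\|$ for the operator norm of the $j$th derivative. Constants implicit in $\lesssim$ do not depend on $h$, $k$, $K$ or the point of $\R^d$. The symbol $\OO(a)$ stands for a random variable whose $L^2$ norm is $\lesssim a$. Such a bound is preserved by $\E_k$.

\begin{assumption}\label{ass}
Equation \eqref{eq:poisson} has a solution $\psi\in C^4(\R^d)$. There are $V:\R^d\to[1,\infty)$, exponents $p_2,p_4\ge0$ and $h_0\in(0,1]$ such that, with $q=\max\{2p_2+2,\,2p_4+4\}$, the following hold for $0<h<h_0$ and $k\ge0$:
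\begin{enumerate}
\item[(i)] $\|\psi^{(j)}\|\lesssim V^{p_j}$ for $j=2$ and $j=4$;
\item[(ii)] $|f|^2\lesssim V$, \ $\E_\tau|\hat f(\cdot,\tau)-f|^{2q}\lesssim V^q$ \ and \ $\E V(\theta_k)^q\lesssim1$;
\item[(iii)] $V(sx+(1-s)x')\lesssim V(x)+V(x')$, uniformly in $s\in[0,1]$;
\item[(iv)] $\E\big[\psi(\theta_k)^2+V(\theta_k)|\nabla\psi(\theta_k)|^2\big]\lesssim1$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
The statement in \cite{VZT} assumes $\|\psi^{(j)}\|\lesssim V^{p_j}$ for all $j=0,\dots,4$, condition (iii), and condition (ii) for all exponents up to
\[
p^\star=\max\{2p_2+2,\,2p_3+3,\,2p_4+4\}\ge q .
\]
The moment bound is understood uniformly in $h$, since $C$ may not depend on $h$, and $V\ge1$ can be arranged by adding $1$ to $V$. These hypotheses imply (i)--(iii).

The proof in \cite{VZT} also uses $\E V(\theta_k)^{2p_0}\lesssim1$ for the boundary term and $\E V(\theta_k)^{2p_1+1}\lesssim1$ for the martingale called $M_{4,K}$ there. These two bounds imply (iv), so we assume nothing beyond what that proof uses. They follow from the stated hypotheses when $\max\{2p_0,2p_1+1\}\le p^\star$. Moreover, (iv) follows from (i)--(iii) for $V=1+|\theta|^2$, the choice made in \cite{VZT} to verify the hypotheses (Lemma \ref{lem:auto}). For general $V$, both conclusions can fail without (iv) (Theorem \ref{thm:counter}).
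\end{remark}

\subsection{The Bias and the MSE via the Corrected Poisson Solution}\label{sec:proof}

Let Assumption \ref{ass} hold. Fix $k$ and put
\[
y=\theta_k+h\hat f_k,\qquad \theta^\pm=y\pm\sqrt h\,\xi_k,\qquad
Z=V(\theta_k)+V(\theta^+)+V(\theta^-)+|\hat f_k|^2+|\xi_k|^2 .
\]
Since $\xi_k$ is symmetric and independent of $(\FF_k,\tau_k)$, the points $\theta^-$ and $\theta^+=\theta_{k+1}$ have the same law given $\FF_k$. Hence $\E Z^q\lesssim1$ by (ii). Let $S$ be the convex hull of $\theta_k,\theta^+,\theta^-$, which contains $y$. Two applications of (iii) give $V\lesssim Z$ on $S$, so by (i)
\begin{equation}\label{eq:envelope}
Z^{j/2}\max_S\|\psi^{(j)}\|\lesssim Z^{p_j+j/2}\le Z^{q/2}=\OO(1),\qquad j=2,4 .
\end{equation}
This bounds every Taylor remainder below. Indeed, each expansion runs along a segment of $S$, and $\hat f_k$, $\xi_k$ and the coordinate vectors all have length at most $Z^{1/2}$. Also $\Delta\psi(\theta_k)=\OO(1)$ by \eqref{eq:envelope}, and $\E_k|\hat f_k|^2\lesssim V(\theta_k)$ by (ii). Together with (iv), this shows that
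\begin{equation}\label{eq:low}
\psi_h(\theta_k),\quad \LL\psi(\theta_k),\quad \hat f_k\cdot\nabla\psi(\theta_k),\quad \xi_k\cdot\nabla\psi(\theta_k)\quad\text{are all }\OO(1).
\end{equation}

\paragraph{The noise.} Expand $\psi$ and $\Delta\psi$ around $y$, with remainders of order four and two respectively. The odd terms cancel between $\theta^+$ and $\theta^-$, leaving
\begin{align*}
\tfrac12\big[\psi(\theta^+)+\psi(\theta^-)\big]&=\psi(y)+\tfrac h2\,\xi_k^\top\nabla^2\psi(y)\,\xi_k+\OO(h^2),\\
\tfrac12\big[\Delta\psi(\theta^+)+\Delta\psi(\theta^-)\big]&=\Delta\psi(y)+\OO(h).
\end{align*}
Subtract $h/2$ times the second line from the first and apply $\E_k$. Because $\xi_k$ has covariance $I$ and is independent of $(\FF_k,\tau_k)$, we have $\E_k[\xi_k^\top\nabla^2\psi(y)\xi_k]=\E_k\Delta\psi(y)$. Therefore
\begin{equation}\label{eq:noise}
\E_k\psi_h(\theta_{k+1})=\E_k\psi(y)+\OO(h^2).
\end{equation}

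\paragraph{The drift.} We have $\psi(y)=\psi(\theta_k)+h\hat f_k\cdot\nabla\psi(\theta_k)+\OO(h^2)$ and $\E_k\hat f_k=f(\theta_k)$. Since $\psi+hf\cdot\nabla\psi=\psi_h+h\LL\psi$, Equation \eqref{eq:noise} becomes
\begin{equation}\label{eq:onestep}
\E_k\psi_h(\theta_{k+1})=\psi_h(\theta_k)+h\big(\phi(\theta_k)-\bar\phi\big)+\OO(h^2).
\end{equation}
Summing this relation gives both bounds at once.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass} there is a constant $C$ such that, for all $0<h<h_0$ and $K\ge1$,
\begin{align}
|\E\hat\phi_K-\bar\phi|&\le C\Big(h+\frac1{Kh}\Big),\label{eq:bias}\\
\E(\hat\phi_K-\bar\phi)^2&\le C\Big(h^2+\frac1{Kh}\Big).\label{eq:mse}
\end{align}
\end{theorem}

\begin{proof}
Let $T=Kh$ and $D_k=\psi_h(\theta_{k+1})-\E_k\psi_h(\theta_{k+1})$. Sum \eqref{eq:onestep} over $k<K$ and divide by $T$. The terms in $\psi_h$ telescope to $\psi_h(\theta_K)-\psi_h(\theta_0)$, which is $\OO(1)$ by \eqref{eq:low}. Thus
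\begin{equation}\label{eq:sum}
\hat\phi_K-\bar\phi=-\frac1T\sum_{k=0}^{K-1}D_k+\OO\Big(h+\frac1T\Big).
\end{equation}
Taking expectations gives \eqref{eq:bias}.

By Taylor's formula, \eqref{eq:envelope} and \eqref{eq:low},
\[
\psi_h(\theta_{k+1})-\psi(\theta_k)=(h\hat f_k+\sqrt h\,\xi_k)\cdot\nabla\psi(\theta_k)+\OO(h)=\OO(\sqrt h).
\]
Subtracting the conditional mean shows that $D_k=\OO(\sqrt h)$. Martingale differences are orthogonal, so $\E(\sum_{k<K}D_k)^2\lesssim T$, and \eqref{eq:sum} yields
\[
\E(\hat\phi_K-\bar\phi)^2\lesssim T^{-1}+h^2+T^{-2}.
\]
This proves \eqref{eq:mse} for $T\ge1$. For $T<1$ it suffices to note that $\hat\phi_K-\bar\phi$ is an average of the variables $\LL\psi(\theta_k)$, and so is $\OO(1)$ by \eqref{eq:low}.
\end{proof}

\begin{remark}
The proof uses only that $\xi_k$ is symmetric, has covariance $I$ and satisfies $\E|\xi_k|^{2q}<\infty$. It does not use that $f$ is a gradient, and $\hat f$ may depend on $h$ as long as (ii) holds uniformly.
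\end{remark}

\section{Conclusion}\label{sec:conclusion}

Replacing $\psi$ by $\psi-\frac h2\Delta\psi$ separates the two halves of an SGLD step. The noise is handled by central differences, and the stochastic gradient by a first order expansion. The terms that couple the two in earlier proofs do not appear, which is why no bound on $\psi^{(3)}$ is needed. The bias and MSE bounds then both follow from the single identity \eqref{eq:sum}.

\appendix
\section{The Moment Condition on $\psi$ and $\nabla\psi$}\label{sec:app}

Here we prove the last two claims of Remark \ref{rem:compare}.

\subsection{A Sufficient Condition on $V$}

\begin{lemma}\label{lem:auto}
If $|x|^2\lesssim V(x)$, then conditions (i)--(iii) of Assumption \ref{ass} imply (iv).
\end{lemma}

\begin{proof}
By (i) and (iii), $\|\psi^{(2)}\|\lesssim V(x)^{p_2}$ on the segment from $0$ to $x$. Integrating along it gives $|\nabla\psi|\lesssim V^{p_2+1/2}$ and $|\psi|\lesssim V^{p_2+1}$. Hence $\psi^2+V|\nabla\psi|^2\lesssim V^{2p_2+2}\le V^q$, and (ii) applies.
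\end{proof}

\subsection{A Heavy-tailed Counterexample}

\begin{theorem}\label{thm:counter}
There is an example with $d=1$, $\theta_0=0$, exact gradients and a bounded smooth $\phi$ in which the hypotheses stated in \cite{VZT} (see Remark \ref{rem:compare}) hold uniformly in $h\le1$, but neither \eqref{eq:bias} nor \eqref{eq:mse} holds for any choice of $C$ and $h_0$.
\end{theorem}

\begin{proof}
Write $\jb x=(1+x^2)^{1/2}$ and take $\pi\propto\jb x^{-3/2}$, so that $\hat f=f=-\frac34x\jb x^{-2}$. For $u_b(x)=\jb x^b$, differentiation gives
\begin{equation}\label{eq:Lb}
\LL u_b=\tfrac b2\jb x^{b-4}\Big(1+\big(b-\tfrac52\big)x^2\Big).
\end{equation}
Let $\psi=u_2$ and $\phi=\LL\psi$. Then $\phi$ is bounded, and $\bar\phi=\frac12\int(\pi\psi')'\,dx=0$. Choose $V=\jb x^{1/24}$, $p_0=48$, $p_1=24$ and $p_2=p_3=p_4=1$, so that $p^\star=6$. Put $m_b(k)=\E u_b(\theta_k)$. All the stated hypotheses are immediate except the bound on $\E V(\theta_k)^{p^\star}=m_{1/4}(k)$.

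For $b\in\{2,\frac94,\frac52\}$ the functions $f$, $f^2u_b''$ and $u_b'''$ are bounded. Taylor's formula therefore gives $\E_ku_b(\theta_{k+1})=(u_b+h\LL u_b)(\theta_k)+O(h^{3/2})$ with an absolute constant. Hence, with $T=Kh$,
\begin{equation}\label{eq:dynkin}
\frac{m_b(K)-1}{T}=\frac1K\sum_{k=0}^{K-1}\E\,\LL u_b(\theta_k)+O(\sqrt h).
\end{equation}

\emph{The moment bound holds.} By \eqref{eq:Lb}, $\LL u_{9/4}\le2-\frac14u_{1/4}$. The left side of \eqref{eq:dynkin} is nonnegative, so $\frac1K\sum_{k<K}m_{1/4}(k)\le M$ for an absolute constant $M$.

The map $x\mapsto x+hf(x)$ is odd and increasing, and $\mathbb P(|y+\sqrt h\,\xi|>r)$ is a nondecreasing function of $|y|$. The transition operator $P$ thus preserves the class of nonnegative nondecreasing functions of $|x|$. In particular $P^ku_{1/4}$ is smallest at $0$, and
\[
m_{1/4}(k+1)=\E\,P^ku_{1/4}(\theta_1)\ge P^ku_{1/4}(0)=m_{1/4}(k).
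\]
A nondecreasing sequence whose averages are at most $M$ is itself at most $M$. So $m_{1/4}(k)\le M$ for all $k$ and all $h\le1$.

\emph{The conclusions fail.} Take $h=1/n$ and $K=n^2$ with $n$ large, so that $T=n$. By \eqref{eq:Lb} and Jensen's inequality,
\[
\E\,\LL u_{5/2}(\theta_k)=\tfrac54\,\E\big[u_{1/4}(\theta_k)^{-6}\big]\ge\tfrac54M^{-6}.
\]
Hence $m_{5/2}(K)\gtrsim n$ by \eqref{eq:dynkin}. Since $|x+hf(x)|\le|x|$, induction gives $\E\theta_k^2\le kh$ and $\E\theta_k^4\le3(kh)^2$, so $m_4(K)\lesssim n^2$. H\"older's inequality $m_{5/2}\le m_2^{3/4}m_4^{1/4}$ now forces $m_2(K)\gtrsim n^{2/3}$. Finally, \eqref{eq:dynkin} with $b=2$ gives
\[
\E\hat\phi_K-\bar\phi=\frac{m_2(K)-1}{n}+O(n^{-1/2})\gtrsim n^{-1/3}.
\]
The MSE is then $\gtrsim n^{-2/3}$, whereas the right sides of \eqref{eq:bias} and \eqref{eq:mse} are both $O(n^{-1})$.
\end{proof}

\end{document}
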